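# On the Local Optimums of Randomly Seeded K-Means under Gaussian Noise: A Threshold at $n=dk^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

*The $k$-means algorithm is commonly started from $k$ random data points and repeated many times. In this paper, we bound the local optimum of such a run when the dimensionality $d$ and the number of centers $k$ are large and polynomially related. The data are $n$ arbitrary points of norm at most $R\le d^{1/4}$, each perturbed by standard Gaussian noise. Suppose $dk\le n\le dk^\beta/(1+R^2)$ for a fixed $\beta<3/2$. Then, with probability $1-\exp(-k^{\Omega(1)})$, all but $k^{\gamma(\beta)+\varepsilon}$ clusters stay tiny until convergence, where $\gamma(\beta)=1-(\sqrt3-\sqrt{2\beta})^2<1$. In this range the algorithm misclassifies almost all points of a balanced $k$-component mixture, and polynomially many restarts do not help. For pure noise, the exponent $3/2$ is sharp. With $n=dk^\beta$ points, the local optimum asymptotically attains the optimal cost reduction if $\beta>3/2$, and at most a fraction $\gamma(\beta)$ of it if $1<\beta<3/2$. The limiting fraction is exactly $\gamma(\beta)$ for $1<\beta\le4/3$.*

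## 1 Introduction

The $k$-means algorithm [10] looks for $k$ centers with a small *cost*, the total squared distance from the data points to their nearest centers. It picks $k$ data points at random, which we call *seeds*. It then alternates between assigning the points to their nearest centers and moving each center to the mean of its points.

The procedure may stop at a poor local optimum, so it is usually run many times. Zhang, Dai and Tung [18] proposed to abandon a procedure once its centers are confined to a *maximal region* in which every solution is poor. They reported the largest savings for high dimensionality and large $k$. Their bound is computed during a run. It does not tell us how poor the local optimums in this regime are, or whether restarts can avoid them.

We answer these questions for points of norm at most $R\le d^{1/4}$ with standard Gaussian noise, when $k$ and $d$ are polynomially related. One might expect $n\gg dk$ points to be enough, since an average cluster then has far more points than dimensions. We show that for $dk\le n\le dk^{\beta}/(1+R^2)$ and $\beta<3/2$, the algorithm makes real use of at most about $k^{\gamma(\beta)}$ centers, where

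$$\gamma(\beta)=1-\left(\sqrt3-\sqrt{2\beta}\right)^2 .$$

This exponent rises from $0.898\ldots$ at $\beta=1$ to $1$ at $\beta=3/2$. The result holds up to convergence, and simultaneously for superpolynomially many restarts. In particular, there are well-separated mixtures whose relevant subspace can be learned from $O(d)$ points, but on which $k$-means fails with $dk^{3/2-\varepsilon}$ points.

The proof works in two steps. In the first step, we show that a cluster with far fewer than $d$ points after the first iteration never acquires a new point, however long the other centers keep moving. In the second step, we show that almost all clusters are this small. For pure noise we also prove converse bounds. They locate the threshold at $\beta=3/2$, and they give the asymptotic quality of the local optimum for $1<\beta\le4/3$. For $4/3<\beta\le 3/2$ a gap of less than one percent remains.

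Section 2 sets up the problem and explains the exponent. Section 3 derives the maximal region and the lower bound. Section 4 gives two algorithmic consequences, and Section 5 proves the converse bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem and Intuition

The data set is $P=\{x_1,\dots,x_n\}\subset\mathbb R^d$ with $x_i=\mu_i+z_i$. The $\mu_i$ are arbitrary fixed vectors with $\|\mu_i\|\le R$, and the $z_i$ are independent with the standard Gaussian law $\nu$. Conditioning on the labels puts any mixture of unit Gaussians with means of norm at most $R$ in this form. Throughout, $k\to\infty$ and, for a fixed $A\ge2$,

$$k^{1/A}\le d\le k^A,\qquad dk\le n\le dk^A,\qquad R^4\le d. \tag{1}$$

We write $\ell=\ln k$ and $B=1+R^2$. The letter $C$, when it has no arguments, denotes constants. For a set $S$ of points, $\sigma(S)$ is its sum and $c(S)=\sigma(S)/|S|$ is its geometric center.

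The cost of a center set $M$ is $C(M,P)=\sum_i\min_{m\in M}\|x_i-m\|^2$, and $OPT_m$ is the least cost with $m$ centers. The nearest center to $x$ is the one with the largest *score*

$$s(x,m)=\langle x,m\rangle-\|m\|^2/2 .$$

In high dimension most of the cost is noise that no solution removes. We therefore compare solutions by their cost reduction, or *gain*,

$$G(M)=\sum_i\|x_i\|^2-C(M,P)=2\sum_i\max_{m\in M}s(x_i,m).$$

A partition $\{S_j\}$ of $P$ has gain $\sum_j|S_j|\,\|c(S_j)\|^2$. By the Cauchy–Schwarz inequality, any unit vectors $u_j$ satisfy

$$\sum_j|S_j|\,\|c(S_j)\|^2\ \ge\ \frac1n\Big(\sum_j\sum_{x\in S_j}\langle x,u_j\rangle\Big)^2. \tag{2}$$

We use Gaussian concentration and Chernoff bounds freely [17], as well as the following standard facts. Here $\Phi$ is the normal distribution function.

**Lemma 1**

*(a) Condition a Gaussian with identity covariance on a convex set. Every unit linear functional is then sub-Gaussian about its mean, with variance proxy 1. Conditioning further on an event of probability $q$ moves the mean by at most $\sqrt{2\ln(1/q)}$.*

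*(b) For a measurable set $V$ and a vector $h$, $\nu(V+h)\ge\Phi(\Phi^{-1}(\nu(V))-\|h\|)$.*

*(c) Fix $g,\delta>0$. Given at least $k^{g-o(1)}$ unit vectors $u_j$ with pairwise inner products $o(1)$,*

$$\nu\{x:\max_j\langle x,u_j\rangle\le(\sqrt{2g}-\delta)\sqrt\ell\,\}=k^{-\omega(1)} .$$

*Proof:* In (a), every exponential tilt has covariance at most $I$ by the Brascamp–Lieb inequality [5]. This bounds the moment generating function, and Jensen's inequality gives the second claim. Part (b) is the Neyman–Pearson lemma. For (c), let $r=o(1)$ bound the inner products. By Slepian's inequality it suffices to consider the variables $\sqrt{1-r}\,g_j+\sqrt r\,g_0$ with independent standard Gaussians $g_j$. For these, the probability is at most $\exp(-k^{\Omega(1)})+\exp(-\Omega(\ell/r))$. $\square$

### 2.1 $K$-Means Algorithm

**Algorithm 1 Randomly seeded $k$-means** (data set $P$, $k$)

1. Choose $k$ distinct points of $P$ uniformly at random as the center set $M$.
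2. Assign every point to its nearest center, breaking ties by index.
3. Replace every center by the geometric center of its cluster, and delete the centers of empty clusters.
4. Repeat steps 2 and 3 until nothing changes, and return the local optimum $M^*$.

The gain never decreases during a procedure. We need one published result on the number of iterations.

**Lemma 2** (Arthur, Manthey and Röglin [1]) *Let $2\le d\le n$ and $k\le n$. Perturb $n$ points of $[0,1]^d$ by independent Gaussians of standard deviation $\rho\le1$. The expected number of $k$-means iterations, for arbitrarily chosen initial centers, is bounded by a fixed polynomial in $n$ and $1/\rho$.*

After translating and rescaling, this applies to our data with $\rho=1/(2R+1)$.

### 2.2 Local Optimums with Random Seeds

We number the points so that the seeds are $x_1,\dots,x_k$. Put

$$e_j=x_j/\|x_j\|,\qquad \eta_j=(d-\|z_j\|^2)/(2\sqrt d).$$

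In the first iteration, a point $x_i$ essentially chooses the seed that maximizes $\langle z_i,e_j\rangle+\eta_j$. The first term has variance $1$ and the second has variance $1/2$, so the maximum is near $\sqrt{3\ell}$. The few seeds of small norm therefore take most of the points. A typical seed has $\eta_j\approx0$ and receives only a fraction $k^{-3/2}$ of them.

If $n\ll dk^{3/2}$, a typical cluster thus has $s\ll d$ points. Its center has squared norm about $d/s$. The members have score about $d/(2s)$ with this center, and all other points have score about $-d/(2s)$. So the cluster should neither gain nor lose points.

The difficulty is that the large clusters keep moving, and we do not know their trajectories. If they removed a suitable part of a small cluster, the remainder could start to attract new points. We have to exclude this for the whole procedure.

## 3 Maximal Region and Lower Bound

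Fix a constant $0<\kappa\le1/(10A)$ and a large absolute constant $K$. Put

$$t=k^\kappa,\qquad \theta=KBt,\qquad s_0=d/\theta .$$

By (1), $\ln n=o(t)$, $t\le d^{1/10}$ and $t=o(s_0)$. An event is *likely* if it fails with probability at most $n^{O(1)}e^{-t/2}$.

Let $F_j$ be the cluster of the seed $x_j$ after the first assignment, and let $F_j^\circ=F_j\setminus\{x_j\}$. Cluster $j$ is *small* if $|F_j|\le s_0$.

### 3.1 Properties of the Data Set

**Lemma 3** *The following are likely, with constants $C$ independent of $K$.*

*(a) For all $i\ne l$, both $|\|x_i\|^2-d|$ and $|\langle x_i,x_l\rangle|$ are at most $C\sqrt{dt}$. For all $i,l$, $|\langle z_i,\mu_l\rangle|\le R\sqrt{2t}$.*

*(b) Every $S\subset P$ with $1\le|S|\le s_0$ has $\|\sigma(S)\|^2=(1+o(1))|S|d$.*

*(c) For $m\le k+1$, every partition into at most $m$ parts has gain at most*

$$U(m)=\left(R\sqrt n+\sqrt{dm}+\sqrt{2n(\ln m+1)}\right)^2 .$$

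*(d) After every iteration, every point has score at least $-CBt$ with some center.*

*Proof:* Part (a) follows from Gaussian and chi-square tail bounds and $R^2\le\sqrt d$.

For (b), let $|S|=s$. The noise in $\sigma(S)/\sqrt s$ is a standard Gaussian vector. By a union bound, its norm is $\sqrt d+O(\sqrt{s\ln n+t})$ for all $S$. The signal has norm at most $R\sqrt s$. Both corrections are $o(\sqrt d)$.

For (c), the square root of the gain is the Frobenius norm of the data matrix after an orthogonal projection of rank at most $m$. The signal contributes at most $R\sqrt n$. The noise contributes more than $\sqrt{dm}+r$ with probability at most $e^{-r^2/2}$, and there are at most $m^n$ partitions.

For (d), average the scores of $x_i$ with weights proportional to the cluster sizes. The result is $\langle x_i,c(P)\rangle$ minus the gain of the partition divided by $2n$. The latter term is $O(B+\ell)$ by (c). The vector $\sigma(P\setminus\{x_i\})/n$ is independent of $x_i$, and it is likely to have norm at most $R+2$. Hence $\langle x_i,c(P)\rangle\ge-(R+\sqrt{2t})(R+2)$ is likely. $\square$

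### 3.2 Maximal Region of the Small Clusters

We first control the interaction between a small cluster and a single point.

**Lemma 4** *It is likely that every small cluster $j$ satisfies*

$$\langle x_i,\sigma(F_j^\circ)\rangle\le d/10\ \text{ for } x_i\notin F_j,\qquad \langle x_i,\sigma(F_j^\circ)-x_i\rangle\ge-d/10\ \text{ for } x_i\in F_j^\circ .$$

*Proof:* Suppose $x_i$ is not a seed. The set $S=F_j^\circ\setminus\{x_i\}$ is determined by the other points, so it is independent of $x_i$. By Lemma 3(b), we need only consider the case $\|\sigma(S)\|^2\le2s_0d$. Except with probability $2e^{-t}$,

$$|\langle x_i,\sigma(S)\rangle|\le(R+\sqrt{2t})\sqrt{2s_0d}\le d\sqrt{8/K}.$$

Now suppose $x_i$ is a seed, with $i\ne j$. Condition on seeds satisfying Lemma 3(a), and let $V$ be the Voronoi cell of $x_j$. It is likely that no point whose probability of falling in $V$ is below $e^{-t}$ does so. Condition also on the indices of the points in $F_j^\circ$. These points are then independent Gaussians conditioned on $V$.

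Write the conditional mean of such a point $x_l$ as $\mu_l+h_l$. Lemma 1(a) gives $\|h_l\|\le\sqrt{2t}$. By the divergence theorem, $h_l$ is a nonnegative combination of the inward normals of $V$:

$$h_l=\sum_{a\le k,\ a\ne j}w_a(x_j-x_a),\qquad w_a\ge0 .$$

Since $\langle x_j,x_j-x_a\rangle\ge d/2$, taking the inner product with $x_j$ gives $\sum_aw_a\le4\sqrt{t/d}$. Also, $\langle x_i,x_j-x_a\rangle\le2C\sqrt{dt}$ for every $a$, including $a=i$. So $\langle x_i,h_l\rangle\le8Ct$.

As $\langle x_i,\mu_l\rangle\le2Bt$, the conditional mean of $\langle x_i,\sigma(F_j^\circ)\rangle$ is at most $(2+8C)d/K$. By Lemma 1(a), this variable exceeds its mean by more than $\|x_i\|\sqrt{2s_0t}\le2d/\sqrt K$ with probability at most $e^{-t}$. Taking $K$ large finishes the proof. $\square$

Next we show that the moving centers never come close to the members of a small cluster. These members barely influence the rest of the procedure. The seed needs separate treatment, because it helped to form all the clusters. We allow it to leave and return any number of times. Its decisions depend on the other members through only one real number.

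**Lemma 5** *The following is likely for every small cluster $j$ with $|F_j|\ge3$. As long as cluster $j$ has always been $F_j$ or $F_j^\circ$, every $x_i\in F_j^\circ$ has score at most $2Bt$ with every other center.*

*Proof:* By Lemma 2 and Markov's inequality, it is likely that the procedure has at most $T=e^{t/2}$ iterations.

Fix $j$ and two distinct non-seed indices $i,i'$. Condition on all points except $x_i$ and $x_{i'}$. If both of these fall in $F_j$, the index sets of all first clusters are determined by the conditioning. Let $s$ be the resulting size of $F_j$.

For $D>0$, define a *surrogate procedure* on $P\setminus F_j^\circ$. It starts from these first clusters and runs $k$-means with the centers other than $j$. In addition, the seed $x_j$ alone may choose a virtual cluster $j$, in which it starts. Its squared distance to that cluster is $(1-1/s)^2D$ while it is inside, and $D$ while it is outside.

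For fixed $D$, the surrogate procedure does not depend on $x_i$ or $x_{i'}$. If $x_i,x_{i'}\in F_j$ and

$$D=\|x_j-c(F_j^\circ)\|^2, \tag{3}$$

then it coincides with the real procedure for as long as cluster $j$ is $F_j$ or $F_j^\circ$.

For a fixed center $m$, except with probability $e^{-t}$,

$$s(x_i,m)\le(R+\sqrt{2t})\|m\|-\|m\|^2/2\le2Bt .$$

So, for fixed $D$, this bound fails for some center in the first $T$ surrogate iterations with probability at most $kTe^{-t}$.

It remains to remove the dependence of $D$ on $x_i$. With the index set fixed, the right side of (3) equals $\|x_{i'}-b\|^2/(s-1)^2$, where $b$ does not depend on $x_{i'}$. A noncentral chi-square variable with at least two degrees of freedom has density at most $1/2$. So, given $x_i$, the density of $D$ is at most $n^2$. Lemma 3(a) gives $D\le8d$. Integrating over $D\in[0,8d]$ bounds the failure probability by $8dn^2kTe^{-t}$.

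We finish with a union bound over $i,i',j$. A suitable $i'$ exists for every $i$ because $|F_j|\ge3$. $\square$

**Theorem 1** *Under (1), it is likely that every small cluster $j$ is a subset of $F_j$ at every iteration.*

*Proof:* Assume the events of Lemmas 3–5. We show by induction that cluster $j$ is a subset $S$ of $F_j$, and that $S\supseteq F_j^\circ$ if $|F_j|\ge3$. A deleted cluster stays empty, so let $S\neq\emptyset$.

Take $x_i\notin F_j$. Lemmas 3(a) and 4 give $\langle x_i,\sigma(S)\rangle\le(1/10+o(1))d$. When $|F_j|\le2$, Lemma 3(a) alone suffices. By Lemma 3(b),

$$s(x_i,c(S))\le\Big(\frac1{10}-\frac12+o(1)\Big)\frac d{|S|}\le-\frac\theta3 .$$

For large $K$, Lemma 3(d) offers $x_i$ a better center. So $x_i$ does not enter cluster $j$.

If $|F_j|\ge3$ and $x_i\in F_j^\circ$, the same lemmas give

$$s(x_i,c(S))\ge\Big(1-\frac1{10}-\frac12-o(1)\Big)\frac d{|S|}\ge\frac\theta3 .$$

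By Lemma 5, every other center gives a lower score. So $x_i$ stays. $\square$

The center of a small cluster is thus confined to at most three positions. This is our maximal region. It leaves the other centers free and, unlike the regions in [18], it does not rely on a cost barrier.

### 3.3 Bounding the Local Optimum

By the moderate deviation estimate for chi-square variables, for fixed $w\ge0$,

$$\Pr(\eta_j\ge w\sqrt\ell)=k^{-w^2+o(1)}, \tag{4}$$

and the same holds for $-\eta_j$.

**Lemma 6** *Fix $\beta\in[1,3/2)$ and $\varepsilon>0$, and let $n\le dk^\beta/B$. If $\kappa$ is small enough, it is likely that at most $k^{\gamma(\beta)+\varepsilon}$ clusters are not small.*

*Proof:* Take $0<\delta\le\varepsilon/3$ so small that $w=\sqrt3-\sqrt{2\beta}-2\delta>0$, and take $\kappa<\delta$. By (4) and Chernoff bounds, it is likely that

- at least $k^{2/3-o(1)}$ seeds have $\eta_j\ge\sqrt{\ell/3}$, and
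- at most $k^{1-w^2+o(1)}\le k^{\gamma(\beta)+\varepsilon}$ seeds have $\eta_j>w\sqrt\ell$.

Condition on such seeds, satisfying also Lemma 3(a). For a non-seed point $x_i$,

$$\frac{s(x_i,x_j)}{\sqrt d}+\frac{\sqrt d}2=(1+o(1))\langle z_i,e_j\rangle+\eta_j+O(1). \tag{5}$$

Apply Lemma 1(c) to the first group of seeds. Since $\sqrt{4/3}+\sqrt{1/3}=\sqrt3$, the maximum of (5) over $j$ is at least $(\sqrt3-\delta)\sqrt\ell$, except with probability $k^{-\omega(1)}$.

Outside this exception, $x_i$ can choose a seed with $\eta_j\le w\sqrt\ell$ only if $\langle z_i,e_j\rangle\ge(\sqrt{2\beta}+\delta-o(1))\sqrt\ell$. So $x_i$ chooses that seed with probability at most $k^{-\beta-\delta}$. The expected size of $F_j^\circ$ is then at most $dk^{-\delta}/B=o(s_0)$. The choices are independent, so a Chernoff bound shows that all these clusters are likely to be small. $\square$

**Theorem 2** *Fix $\beta\in[1,3/2)$ and $\varepsilon>0$. Assume (1) and $n\le dk^\beta/(1+R^2)$. There is a constant $c>0$ such that, for large $k$, the following hold with probability at least $1-\exp(-k^c)$.*

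1. *Outside a fixed set of at most $k^{\gamma(\beta)+\varepsilon}$ clusters, all clusters together hold at most $nk^{-c}$ points at every iteration.*
2. *With $m=\lfloor k^{\gamma(\beta)+\varepsilon}\rfloor+1$, we have $C(M^*,P)\ge OPT_m-2kd$.*

*If $k\le\sqrt d$, the same holds with $k$-means++ seeding.*

*Proof:* By Theorem 1, the small clusters never hold more than $ks_0\le n/\theta$ points in total. Together with Lemma 6, this gives the first claim.

By Lemma 3(b), each small cluster contributes at most $2d$ to the final gain. Merging all of them into one cluster raises the cost by at most $2kd$ and leaves at most $m$ clusters. This gives the second claim.

The $k$-means++ method [2] chooses each new seed with probability proportional to its squared distance from the earlier ones. Under Lemma 3(a), all squared distances between points are $2d(1+O(\sqrt{t/d}))$. Any sequence of seeds is therefore at most $(1+C\sqrt{t/d})^k\le e^{C\sqrt t}$ times as probable as under uniform seeding. The failure probability $n^{O(1)}e^{-t/2}$ absorbs this factor. $\square$

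**Corollary 1** *Let the data come from a mixture of $k$ equally likely unit Gaussians, with parameters as in Theorem 2. Run up to $\exp(k^c/2)$ procedures. With probability $1-o(1)$, each of them classifies only $o(n)$ points correctly, under every one-to-one matching of clusters to components.*

*Proof:* Choose $\varepsilon<1-\gamma(\beta)$ and take a union bound over the procedures. With probability $1-o(1)$, every component has at most $2n/k$ points. So at most $2nk^{\gamma(\beta)+\varepsilon-1}+nk^{-c}$ points are matched. $\square$

For example, let $k=2^q$ and take the means $(\pm a,\dots,\pm a,0,\dots,0)$, with $q$ nonzero coordinates and $a=C\sqrt{\ln n}$. Then $R^2=O(\ell^2)$, so the corollary covers $dk\le n\le dk^{3/2-\varepsilon}$. Yet this mixture is easy for a spectral method in the style of [16]. The sample covariance of $O(d)$ points determines the span of the means to a small constant angle. After the remaining points are projected onto this estimate, with high probability two of them are within distance $a$ exactly when they come from the same component.

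## 4 Algorithms

### 4.1 A Bound after One Iteration

The merging argument in Theorem 2 gives a lower bound that is available after the first assignment.

**Algorithm 2 FirstBound** (data set $P$, $k$, $R$)

1. Choose the seeds and assign every point to its nearest seed.
2. Let $m$ be one plus the number of clusters with more than $s_0$ points.
3. Return $\sum_i\|x_i\|^2-U(m)-2kd$.

Under (1), Theorem 1 and Lemma 3(c) make it likely that the returned value is at most $C(M^*,P)$. The extra time is $O(nd)$. Any other lower bound on $OPT_m$, such as the PCA bound [7], can replace $\sum_i\|x_i\|^2-U(m)$. The guarantee depends on the noise model, whereas the bound of [18] is deterministic.

### 4.2 Rescaling the Seeds

For pure noise, the loss disappears when the norms of the seeds are equalized. This also identifies the optimal gain $G_{opt}$ with $k$ centers.

**Lemma 7** *Let $R=0$. With probability $1-o(1)$, $G_{opt}=(2+o(1))n\ell$, and one iteration from the centers $e_1,\dots,e_k$ attains $(1-o(1))G_{opt}$.*

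*Proof:* The upper bound is Lemma 3(c). By Lemma 1(c) and a union bound, every non-seed point has $\max_j\langle x_i,e_j\rangle\ge(\sqrt2-o(1))\sqrt\ell$. This is trivially true for the seeds. Now apply (2). $\square$

## 5 Tightness of the Lower Bound

We return to Algorithm 1. In this section $R=0$ and $n=\lfloor dk^\beta\rfloor$ for a fixed $\beta>1$. All claims hold with probability $1-o(1)$. We follow the procedure for a bounded number of iterations, which suffices because the gain never decreases.

### 5.1 The First Iteration

Let $\nu_n$ be the empirical distribution of $P$.

**Lemma 8**

*(a) Every nonempty $S\subset P$ has $\|c(S)\|\le2\sqrt{d/|S|}+\sqrt{2\ln(en/|S|)}$.*

*(b) For the Voronoi cells $V_j$ of any set of at most $k$ centers, and any sets $H_j$ that are halfspaces or $\mathbb R^d$,*

$$\sum_j|\nu_n(V_j\cap H_j)-\nu(V_j\cap H_j)|\le C\sqrt{kd\ell/n}.$$

*(c) After every iteration, every point has score at least $-C\ell$ with some center.*

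*Proof:* Part (a) is Gaussian concentration with a union bound over the $\binom ns$ sets of each size $s$.

For (b), consider the unions of some of the sets $V_j\cap H_j$. They are described by $O(kd)$ real parameters through $O(k^2)$ quadratic inequalities, so their VC dimension is $O(kd\ell)$ [8]. Apply uniform convergence [17] to the positive and the negative terms separately.

For (c), repeat the proof of Lemma 3(d) with $t=3\ln n$. $\square$

Put $b_j=\sqrt3-\eta_j/\sqrt\ell$, and let $m_j=c(F_j)$.

**Lemma 9**

*(a) For fixed $w\in[0,1)$, there are $k^{1-w^2+o(1)}$ seeds with $\eta_j\ge w\sqrt\ell$. All seeds have $|\eta_j|\le(1+o(1))\sqrt\ell$, and all but $o(k)$ have $|\eta_j|\le\ell^{1/4}$.*

*(b) Every $j$ has $\langle m_j,e_j\rangle\ge(b_j-o(1))\sqrt\ell$.*

*(c) For fixed $\delta>0$, every $j$ with $b_j^2\le2\beta-\delta$ has $m_j=b_j\sqrt\ell\,e_j+o(\sqrt\ell)$.*

*Proof:* Part (a) follows from (4) and $\operatorname{Var}\eta_j=1/2$.

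As in Lemma 6, the maximum of (5) is at least $(\sqrt3-o(1))\sqrt\ell$ for all non-seed points simultaneously. Hence every $x\in F_j$, including the seed, has $\langle x,e_j\rangle\ge(b_j-o(1))\sqrt\ell$. This gives (b).

For (c), fix $\delta'>0$ and draw $x$ from $N(y,I)$ with $y=(b_j+\delta')\sqrt\ell\,e_j$. By (a) and a union bound, with probability $1-o(1)$ the value of (5) at every other seed is at most

$$\Big(\max_{0\le w\le1}\big(w+\sqrt{2(1-w^2)}\big)+o(1)\Big)\sqrt\ell=(\sqrt3+o(1))\sqrt\ell .$$

So $x$ chooses seed $j$ with probability $1-o(1)$. By Lemma 1(b), letting $\delta'\to0$, the cell of this seed has measure at least $k^{-b_j^2/2-o(1)}$. A Chernoff bound gives $|F_j|\ge nk^{-b_j^2/2-o(1)}\ge d$. Lemma 8(a) now gives $\|m_j\|\le(b_j+o(1))\sqrt\ell$. Together with (b), this proves (c). $\square$

### 5.2 Below the Threshold

**Theorem 3** *Let $R=0$ and $n=\lfloor dk^\beta\rfloor$ with $\beta>1$, and assume (1). With probability $1-o(1)$,*

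$$\gamma(\min\{\beta,4/3\})-o(1)\ \le\ \frac{G(M^*)}{G_{opt}}\ \le\ \gamma(\min\{\beta,3/2\})+o(1).$$

*In particular, the ratio tends to $\gamma(\beta)$ in probability for $1<\beta\le4/3$.*

*Proof:* The upper bound is trivial for $\beta\ge3/2$. Otherwise it follows from Theorem 2 and Lemmas 3(c) and 7, since $kd\le n$.

For the lower bound we study the second iteration. Put $g(b)=1-(\sqrt3-b)^2$ and

$$\varphi(b)=b\sqrt{2g(b)}-b^2/2,\qquad v=\sqrt{2\min\{\beta,4/3\}} .$$

We first check that $\varphi$ is strictly increasing on $[\sqrt3-1,\sqrt{8/3}]$. With $w=\sqrt3-b$,

$$\varphi''(b)=\sqrt2\,(3w-2w^3-\sqrt3)\,g(b)^{-3/2}-1<0,$$

because $3w-2w^3\le\sqrt2$. Moreover, $\varphi'(\sqrt{8/3})=0.0041\ldots>0$.

Fix a small $\delta'>0$ and a much smaller $\delta>0$. By Lemma 9, there are $k^{g(v)-O(\delta)}$ centers with $b_j\in[v-2\delta,v-\delta]$. They have norm $(v-O(\delta))\sqrt\ell$, and their directions have pairwise inner products $o(1)$. By Lemma 1(c), a point $x\sim\nu$ has best score at least $(\varphi(v)-O(\delta))\ell$ with probability $1-o(1)$.

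By Lemma 9(a) and (b), at most $k^{g(b)+o(1)}$ centers have norm at most $b\sqrt\ell$, and none has norm below $(\sqrt3-1-o(1))\sqrt\ell$. Split the norms into short intervals and take a union bound. With probability $1-o(1)$, all centers of norm at most $(v-\delta')\sqrt\ell$ give $x$ a score of at most $(\varphi(v-\delta')+o(1))\ell$. So none of them is nearest to $x$.

Thus, with probability $1-o(1)$, the nearest center $m$ has norm $b\sqrt\ell$ with $b\ge v-\delta'$, and

$$\frac{\langle x,m\rangle}{\|m\|\sqrt\ell}\ \ge\ \frac{\varphi(v)-O(\delta)}b+\frac b2\ \ge\ \sqrt{2g(v)}-O(\delta').$$

In the last step, the middle expression increases with $b$ because $2\varphi(v)\le2g(v)<2<v^2$.

By Lemma 8(b), the same inequality holds for all but $o(n)$ data points. For the others, the left side is at least $-C$ by Lemma 8(c) and the lower bound on the norms. By (2), the gain after the second iteration is at least $(2g(v)-O(\delta'))n\ell$. Finally, $g(v)=\gamma(\min\{\beta,4/3\})$. $\square$

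Since $\gamma(4/3)>0.99$, the two bounds always differ by less than $0.01$.

### 5.3 Above the Threshold

For $\beta>3/2$, almost all first clusters are large. We still have no control over the remaining $o(k)$ centers, which may push the others off their original directions. The key point is that they push almost all of them in the same way.

We say that a center set has *type* $(a,p)$, where $a\ge\sqrt2$ and $p\in\mathbb R^d$, if

$$m_j=\sqrt\ell\,(p+ae_j)+o(\sqrt\ell)$$

uniformly for $j$ in a set $J$ of $(1-o(1))k$ indices. Its *defect* is $E=\big((a-\sqrt2)^2+\|p\|^2\big)/2$.

**Lemma 10** *Let $\beta>3/2$. If the center set has type $(a,p)$ with $E\le0.06$, then the next center set has a type with defect at most*

$$E-\big((a-\sqrt2)^3+\|p\|^2\big)/6+o(1).$$

*Proof:* The centers indexed by $J$ have norm at most $2\sqrt\ell$. Call a center *near* if its norm is at most $10\sqrt\ell$. For $j\in J$, let $V_j$ be the cell of $m_j$ among the near centers. A center that is not near beats $m_j$ only on a halfspace at distance at least $4\sqrt\ell$ from the origin. So the true cell differs from $V_j$ by measure at most $k^{-7}$.

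The $e_j$ have pairwise inner products $o(1)$. Hence a vector of bounded norm has inner product at least $\xi$ in absolute value with only $O(\xi^{-2})$ of them. Let $\xi\to0$ slowly. There are $o(k)$ centers outside $J$, so after removing $o(k)$ indices from $J$ we have

$$\langle p,e_j\rangle=o(1),\qquad\langle m,e_j\rangle=o(\sqrt\ell)\quad\text{for } j\in J \text{ and every near center } m\ne m_j. \tag{6}$$

We will also use a simple stability fact. If each of at most $k$ near centers is moved by $o(\sqrt\ell)$, all their scores change by $o(\ell)$ outside a set of measure $k^{-5}$.

*Step 1: the cells have large measure.* Put $\tau=(1+a^2/2+\|p\|^2/8)/a$ and fix $\delta>0$. Draw $x=y+z$, where $y=\sqrt\ell\,((\tau+\delta)e_j+p/2)$ and $z\sim\nu$. With probability $1-o(1)$,

$$s(x,m_j)=(1+\|p\|^2/8+a\delta+o(1))\,\ell .$$

Write any other near center as $\sqrt\ell\,(u+u')$, with $u$ parallel and $u'$ orthogonal to $p$. By (6) and a union bound, with probability $1-o(1)$ all these centers have score at most

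$$\Big(\frac{\langle p,u\rangle}2-\frac{\|u\|^2}2+\sqrt2\,\|u'\|-\frac{\|u'\|^2}2+o(1)\Big)\ell\ \le\ (1+\|p\|^2/8+o(1))\,\ell .$$

So $x\in V_j$ with probability $1-o(1)$. Lemma 1(b) gives

$$\nu(V_j)\ge k^{-1-F-o(1)},\qquad F=(\tau^2-2)/2+\|p\|^2/8 .$$

Let $\lambda=a-\sqrt2\le1/2$. Then $\tau-\sqrt2=(\lambda^2/2+\|p\|^2/8)/a$ and $\sqrt2/a\le1-\lambda/2$. Therefore

$$F\le\frac{\lambda^2}2-\frac{\lambda^3}4+\frac{\lambda^4}8+\frac{\|p\|^2}4+\frac{\|p\|^4}{128}\le E-\frac{\lambda^3+\|p\|^2}6 .$$

In particular, $\nu(V_j)\ge k^{-1.07}$.

*Step 2: the means of the cells.* Let $q_j$ be the mean of $\nu$ conditioned on $V_j$. Lemma 1(a) gives $\|q_j\|^2\le(2+2F+o(1))\ell$.

A point of $V_j$ prefers $m_j$ to the other centers indexed by $J$, and all of these share the component $p$. Outside a set of measure $2k^{-5}$, the stability fact and Lemma 1(c) therefore give

$$\langle x,e_j\rangle\ge\max_{l\in J}\langle x,e_l\rangle-o(\sqrt\ell)\ge(\sqrt2-o(1))\sqrt\ell .$$

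By Lemma 1(a), removing this set moves the mean by $o(1)$. Hence

$$\langle q_j,e_j\rangle\ge(\sqrt2-o(1))\sqrt\ell,\qquad \tfrac12\|q_j/\sqrt\ell-\sqrt2\,e_j\|^2\le F+o(1). \tag{7}$$

*Step 3: the means have a common type.* For $j,l\in J$, let $\rho$ be the reflection that exchanges $e_j$ and $e_l$. Up to errors $o(\sqrt\ell)$, it exchanges $m_j$ and $m_l$ and, by (6), fixes every other near center. So $\rho V_l$ is the cell of center $j$ after every near center has been moved by $o(\sqrt\ell)$.

Shifting a point by $\delta\sqrt\ell\,e_j$ increases the lead of $m_j$ over every other near center by $(a-o(1))\delta\ell$. Let $\delta\to0$ slowly. By the stability fact, the shifted copy of $V_j$ lies in $V_j\cap\rho V_l$, apart from a set of measure $k^{-5}$. Lemma 1(b) gives

$$\nu(V_j\cap\rho V_l)\ge k^{-o(1)}\nu(V_j).$$

By symmetry, the same holds with $\nu(V_l)$ on the right. By Lemma 1(a), both $q_j$ and $\rho q_l$ are within $o(\sqrt\ell)$ of the mean of the intersection.

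Now fix $l$ and write $q_l=\sqrt\ell\,(p'+a'e_l)$ with $p'\perp e_l$. All but $o(k)$ indices $j\in J$ have $\langle p',e_j\rangle=o(1)$. For these, $q_j=\sqrt\ell\,(p'+a'e_j)+o(\sqrt\ell)$. By (7), after changing $a'$ by $o(1)$, this is a type with defect at most $F+o(1)$.

*Step 4: the new centers are close to these means.* Let $S_j$ be the new cluster, and let $u_j$ be the unit vector in the direction of $c(S_j)-q_j$. Put

$$H_j=\{x:\langle x-q_j,u_j\rangle\ge\ell^{1/4}\}.$$

By Lemma 1(a), $\nu(V_j\cap H_j)=o(\nu(V_j))$.

Since $\beta>3/2$, the bound in Lemma 8(b) is at most $k^{-1/4}$. Apply it to the true cells, once with the $H_j$ and once without them. For all but $O(k^{0.95})$ indices, both errors are at most $k^{-1.2}=o(\nu(V_j))$. For these indices, $|S_j|\ge d$, and only a fraction $f=o(1)$ of $S_j$ lies in $H_j$. Lemma 8(a), applied to $S_j\cap H_j$, gives

$$\|c(S_j)-q_j\|\le\ell^{1/4}+2\sqrt f+O(f\sqrt\ell)=o(\sqrt\ell). \qquad\square$$

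**Theorem 4** *Let $R=0$ and $n=\lfloor dk^\beta\rfloor$ with $\beta>3/2$, and assume (1). Then $G(M^*)/G_{opt}\to1$ in probability.*

*Proof:* By Lemma 9, the centers after the first iteration have type $(\sqrt3,0)$, whose defect is below $0.051$. Fix $\varepsilon\in(0,1)$. While the defect is at least $\varepsilon$, Lemma 10 lowers it by at least $\varepsilon^{3/2}/6-o(1)$ per iteration. So after a bounded number of iterations we reach a type $(a,p)$ with $E\le\varepsilon$.

By Lemma 1(c), with probability $1-o(1)$ a point $x\sim\nu$ then has best score at least

$$\big(\sqrt2\,a-(a^2+\|p\|^2)/2-o(1)\big)\ell=(1-E-o(1))\,\ell .$$

By Lemma 8(b), this holds for all but $o(n)$ data points. By Lemma 8(c), the others have best score at least $-C\ell$. The gain is thus at least $(2-2\varepsilon-o(1))n\ell$, and Lemma 7 finishes the proof. $\square$

## 6 Related Work

The question of bounding the eventual local optimum, and the notion of a maximal region, come from Zhang, Dai and Tung [18]. Their bound applies to any data set. Ours needs Gaussian noise, but it is available after one iteration and comes with matching converse bounds.

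Bradley, Bennett and Demiriz [4] reported that $k$-means tends to produce very small clusters when $d$ and $k$ are both large. The uneven first assignment is an instance of a known effect. Newman, Rinott and Tversky [12] showed that fluctuations of the norms make nearest-neighbor counts and Voronoi volumes degenerate in high dimension. This effect was later studied under the name of hubness [13]. Our contribution is to show when it becomes permanent under the $k$-means iteration, and when the iteration repairs it.

It is also known that a point's pull on its own center can stall the algorithm [15]. The closest results are those of Silva-Sánchez and Lederman [14] and Lederman et al. [9]. For two components, high noise and $d\gtrsim n^3$, the latter show that every approximately balanced partition is a fixed point. Theorem 1 uses the same pull. In our setting, however, $n$ exceeds $d$ by a polynomial factor, almost all points belong to clusters that are free to move, and we must control an entire trajectory.

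On the positive side, Chaudhuri, Dasgupta and Vattani [6] analyzed a variant of 2-means on Gaussian mixtures. Lu and Zhou [11] proved convergence from a good initial solution. They also proved that random initialization works for two symmetric components at separation of order $d^{1/4}$. Awasthi et al. [3] gave instances on which random seeds fail because distant groups receive the wrong numbers of centers. The failure in Theorem 2 needs no such structure, and it occurs for a single Gaussian.

The $O(\log k)$ approximation guarantee of $k$-means++ [2] does not conflict with our results. Under (1), all partitions have the same cost up to a factor $1+o(1)$.

## 7 Conclusion

In this paper, we bound the local optimum of randomly seeded $k$-means on bounded data with Gaussian noise, for polynomially related $k$ and $d$. When $dk\le n\le dk^\beta/(1+R^2)$ with $\beta<3/2$, almost all centers are lost in the first iteration and never recovered. For pure noise the exponent $3/2$ is sharp, and rescaling the seeds removes the loss. We have not determined the exact limiting gain for $4/3<\beta\le3/2$, nor whether the factor $1+R^2$ is necessary.
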